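# Two-Stage Extremum Estimators with Dependent Stages and $o(n/\log n)$ First-Stage Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Houndetoungan and Maoude (2024) represent the limit of a two-stage estimator as a Gaussian term plus an independent first-stage term, which may be biased and non-normal. They assume that the second-stage score is asymptotically normal given the first stage, and they have no general formula for its conditional variance when the errors of the two stages are dependent. We prove this conditional normality and compute the variance when both stages use the same sample of independent observations. The first stage may be any measurable, uniformly consistent transformation of the solution of $k$ smooth estimating equations, and no convergence rate is required. On balanced designs the result covers $k=o(n/\log n)$, the whole range in which Gaussian least-squares fitted values are uniformly consistent. The representation holds conditionally on the first stage and needs neither a limit for the first-stage term nor a bounded bias. The main tool is a dimension-free variance bound for data conditioned on a high-dimensional estimator, proved without log-concavity.

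**Keywords:** Two-stage Estimators, Conditional Central Limit Theorem, Many Covariates, Concentration of Measure.

**JEL Classification:** C12, C13, C15, C55.

## 1 Introduction

Instrumental variable, control function and generated regressor methods all insert the output $\hat B_n$ of a first stage (FS) into a second-stage (SS) objective function. Let $\hat\theta_n$ be the resulting estimator of $\theta_0$, and let $\Delta_n=\sqrt n(\hat\theta_n-\theta_0)$. Theorem 4.1 of Houndetoungan and Maoude (2024), henceforth HM, states that $\Delta_n$ has the same limit law as
$$A_0^{-1}\big(V_0^{1/2}\zeta+\mathcal E_n\big).\tag{1}$$
Here $A_0$ is the limit of the negative Hessian, and $\zeta$ is an independent standard normal vector. The terms $\mathcal E_n$ and $V_0$ are the mean and the limiting variance of the SS score given $\hat B_n$.

That theorem has three limitations.

1. Conditional normality of the score is assumed (HM, Assumption 4.3). With separate samples it follows from Lindeberg's theorem. With one sample, conditioning on $k$ estimates imposes $k$ constraints on the data and destroys their independence.
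2. The conditional variance is assumed to converge to a constant (HM, Assumption 4.1). This can be false. Moreover, HM describe the variance as possibly intractable under dependent errors, and in that case they revert to a normal limit.
3. The term $\mathcal E_n$ must have bounded moments and a limit law. For a least-squares FS this generally requires $k=O(\sqrt n)$.

We remove these three limitations for first stages built from smooth estimating equations. We condition on the solution $\hat\gamma_n\in\mathbb R^k$ of the equations, and we let $\hat B_n$ be an arbitrary measurable function of $\hat\gamma_n$. Model selection, shrinkage and inequality constraints are therefore allowed. The design condition is $h_n\log n\to0$, where $h_n$ is the largest leverage.

Under this condition the score is conditionally normal, and its variance is the residual variance of a linear regression (Theorem 4.1). A conditional form of (1) follows, even when $\mathcal E_n$ diverges (Theorem 4.2). On balanced designs, the range of $k$ cannot be enlarged while keeping the uniform consistency that HM assume (Proposition 4.1). We also give an explicit approximation of $\mathcal E_n$ and a consistent variance estimator.

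The classical theory of two-stage estimators treats a regular FS (Newey and McFadden, 1994). The closest result with many covariates is that of Cattaneo, Jansson and Ma (2019), who obtain a marginal normal approximation for least-squares fitted values with $k=O(\sqrt n)$. Orthogonal and higher-order corrections tolerate noisier first stages by changing the estimator (Chernozhukov et al., 2018; Bonhomme et al., 2026; Chang and Kuchibhotla, 2026; Escanciano and Terschuur, 2026). Our subject is the unmodified estimator and its law given the FS.

Our results also relate to conditional limit theorems. Holst (1981), Dey and Terlov (2023), and Cromwell and Venker (2026) condition on a fixed number of statistics, and the residual variance formula is familiar from that setting. Tang and Reid (2021) study saddlepoint approximations in dimensions that grow more slowly than $\sqrt n$. Outside models that factor exactly, such as Gaussian data or independent strata, we know of no earlier theorem that conditions on an estimator of nearly linear dimension.

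The proofs draw on several known ideas. We use the Malliavin–Stein method of Nourdin and Peccati (2009), which Tudor (2023) applies to asymptotic independence. We also use diffusions on level sets (Lelièvre, Rousset and Stoltz, 2010), the decomposition of Lyons and Zheng (1988), the change of variables of Ramer (1974), and the principle that contraction gives concentration (Ollivier, 2009). Conditional variance bounds are known for strongly log-concave laws under linear constraints (Brascamp and Lieb, 1976), and for nonconvex potentials under one linear constraint (Caputo, 2003). Lemma A.3 allows nonconvexity together with $o(n/\log n)$ nonlinear constraints.

**Plan of the Paper.** Section 2 states the assumptions, and Section 3 explains the argument in an example. Section 4 contains the results, and Section 5 concludes. All proofs are in Appendix A.

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The relation $\preceq$ is the coordinatewise order for vectors and the semidefinite order for matrices. Matrix square roots are symmetric, and $\Phi$ is the standard normal distribution function. Positive constants $c,C$ depend only on the constant $K\ge1$ below and on the fixed dimensions.

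## 2 Framework

The pairs $(\xi_i,w_i)$, $i\le n$, are independent, and their laws may depend on $i$ and $n$. The vector $\xi_i\sim N(0,I_p)$ is a latent shock that generates the FS data, and $w_i$ collects the SS data. We allow $w_i$ to depend on $\xi_i$. Exogenous covariates are treated as fixed.

Let $Z_i$ be nonrandom $m\times k$ matrices, normalized so that $\sum_iZ_i'Z_i=I_k$. Only $k$ may grow with $n$. Define
$$h_n=\max_i\|Z_i\|^2,\qquad |\gamma|_Z=\max_i\|Z_i\gamma\|.$$
We always have $h_n\ge k/(nm)$, and we call the design *balanced* if $h_n=O(k/n)$. The estimator $\hat\gamma_n$ is a measurable function of $\xi=(\xi_i)_{i\le n}$ that solves
$$F_n(\gamma):=\sum_{i=1}^nZ_i'\varphi_i(\xi_i,Z_i\gamma)=0.\tag{2}$$
It is set to $\infty$ if no solution is found.

Let $\omega$ be a randomization independent of the data, and let $\mathcal G_n=\sigma(\hat\gamma_n,\omega)$. The FS output $\hat B_n=(\hat\beta_{n,i})_{i\le n}$ is any $\mathcal G_n$-measurable array. The nonrandom targets are $\gamma_0$ and $B_0=(\beta_{0,i})_{i\le n}$.

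The estimator $\hat\theta_n$ maximizes $Q_n(\theta)=n^{-1}\sum_iq(\theta,w_i,\hat\beta_{n,i})$, where $q$ is twice continuously differentiable in $\theta$. For $B=(b_i)_{i\le n}$, write
$$g_i(\theta,b)=\partial_\theta q(\theta,w_i,b),\qquad S_n(\theta,B)=n^{-1/2}\sum_ig_i(\theta,b_i).$$
Put $\vartheta=(\theta,b)$, $\vartheta_{0,i}=(\theta_0,\beta_{0,i})$, $\bar g_i(x,\vartheta)=\mathbb E[g_i(\vartheta)\mid\xi_i=x]$ and $W(x)=(1+\|x\|)^K$.

**Assumption 2.1 (First-Stage Equations).**
(i) Each $\varphi_i$ is $C^\infty$. Its partial derivatives of orders one to three are bounded by $K$ on $\mathbb R^p\times\{b:\|b-Z_i\gamma_0\|\le1/K\}$.
(ii) The singular values of $\Omega_n=\mathbb V(F_n(\gamma_0))$ and of $\mathbb E\,\partial_\gamma F_n(\gamma_0)$ are at least $1/K$.
(iii) $h_n\log n\to0$.

**Assumption 2.2 (First-Stage Consistency).** For some nonrandom $r_n\to0$, with probability tending to one, $|\hat\gamma_n-\gamma_0|_Z\le r_n$ and $\max_i\|\hat\beta_{n,i}-\beta_{0,i}\|\le r_n$.

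**Assumption 2.3 (Regularity Conditions).** The function $\bar g_i$ is $C^1$ in $x$, $\mathbb E\|g_i(\vartheta_{0,i})\|^4\le K$, and $\|\nabla_x\bar g_i(x,\vartheta_{0,i})\|\le KW(x)$. If $\|\vartheta-\vartheta_{0,i}\|\le1/K$, then both
$$\|\nabla_x\bar g_i(x,\vartheta)-\nabla_x\bar g_i(x,\vartheta_{0,i})\|\quad\text{and}\quad\mathbb E\big[\|g_i(\vartheta)-g_i(\vartheta_{0,i})\|^2\mid\xi_i=x\big]^{1/2}$$
are at most $KW(x)\|\vartheta-\vartheta_{0,i}\|$.

**Assumption 2.4 (Consistency and Hessian).** The estimator $\hat\theta_n$ is consistent for an interior point $\theta_0$. For a nonsingular $A_0$ and every $\epsilon_n\to0$,
$$\sup_{\|\theta-\theta_0\|\le\epsilon_n}\|\partial_\theta\partial_{\theta'}Q_n(\theta)+A_0\|=o_p(1).$$

Assumptions 2.2 and 2.4 correspond to HM's Assumptions 2.1, 2.3 and 4.2, with uniform consistency also required of $Z_i\hat\gamma_n$. The sequence $r_n$ may vanish arbitrarily slowly. Assumption 2.3 asks only that a conditional expectation be smooth, so SS outcomes may be discrete.

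Least squares corresponds to $m=1$ and $\varphi_i(x,b)=d_i(x)-b$, where $d_i(\xi_i)$ is the response. Then $\hat\gamma_n=\sum_iZ_i'd_i$. Lasso, best-subset and constrained fits with fixed tuning are functions of $\hat\gamma_n$. So is the posterior under any prior and a Gaussian likelihood with fixed variance.

The Gaussian shock only provides coordinates. The response may be uniform, as with $2\Phi(\xi_i)-1$, or bimodal, as with $\xi_i+\tanh(5\xi_i)$. It has an atom if $d_i$ is constant on an interval. Binary responses are excluded, and for good reason: with generic regressors, $\hat\gamma_n$ would reveal every response.

## 3 Overview of the Approach

**Example 3.1 (A learned instrument).** Let
$$y_i=\theta_0d_i+\varepsilon_i,\qquad d_i=\beta_{0,i}+\nu_i,\qquad\beta_{0,i}=Z_i\gamma_0.$$
The errors $(\varepsilon_i,\nu_i)$ are i.i.d., centered, dependent and non-Gaussian, and they satisfy the conditions of Section 2. An instrument $\hat\beta_{n,i}$ is learned from the least-squares coefficient $\hat\gamma_n$. With $q=b(\theta y-\theta^2d/2)$, the score is
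$$S_n(\theta_0,\hat B_n)=n^{-1/2}\sum_i\beta_{0,i}\varepsilon_i+n^{-1/2}\sum_i(\hat\beta_{n,i}-\beta_{0,i})\varepsilon_i .$$

Regress the first sum on $\sum_iZ_i'\nu_i$. We show that the residual is asymptotically independent of the whole vector $\hat\gamma_n$. The proof integrates by parts only in directions that leave $\hat\gamma_n$ unchanged, so it needs no approximation of the law of $\hat\gamma_n$.

The second sum is harder. It can diverge, and its coefficients can be discontinuous functions of the same data. Given $\mathcal G_n$, however, its coefficient vector is fixed and has norm at most $r_n$. We show that its conditional variance is $O_p(r_n^2)$, by running a diffusion on the level sets of $\hat\gamma_n$ and proving that two copies contract.

The conditional variance of the score is then, up to $o_p(1)$,
$$\big(\sigma_\varepsilon^2-\sigma_{\varepsilon\nu}^2/\sigma_\nu^2\big)\,n^{-1}\sum_i\beta_{0,i}^2 .$$
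Theorem 4.3 approximates its conditional mean by $(\sigma_{\varepsilon\nu}/\sigma_\nu^2)\,n^{-1/2}\sum_i\hat\beta_{n,i}Z_i(\hat\gamma_n-\gamma_0)$. For least-squares fitted values, this expression has expectation $\sigma_{\varepsilon\nu}k/\sqrt n$, the usual many-instrument bias.

**Example 3.2 (A sign restriction).** Conditioning on $\hat\gamma_n$ instead of $\hat B_n$ matters even when $k=1$. Let $(y_i-\theta_0,d_i)$ be standard bivariate normal with correlation $r\neq0$. Take $\hat\gamma_n=\sqrt n\,\bar d$, $\hat\beta_n=\max(\bar d,0)$ and $q=-(y-\theta-b)^2/2$.

Given $\hat\beta_n$, the variance of the score is $1-r^2$ if $\hat\beta_n>0$, and $1-2r^2/\pi$ otherwise. HM's Assumption 4.1 therefore fails. Given $\hat\gamma_n$, the variance is $1-r^2$, and (1) holds with $\mathcal E_n=r\hat\gamma_n-\max(\hat\gamma_n,0)$.

## 4 Inference with Dependent Stages

Let $\mathcal E_n$ and $V_n$ be the mean and variance of $S_n(\theta_0,\hat B_n)$ given $\mathcal G_n$. For large $n$ they exist on the event in Assumption 2.2, and their values elsewhere are irrelevant. With $S_n^0=S_n(\theta_0,B_0)$, define the regression residual and its variance:
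$$U_n=S_n^0-\mathbb ES_n^0-\operatorname{Cov}(S_n^0,F_n(\gamma_0))\,\Omega_n^{-1}\big(F_n(\gamma_0)-\mathbb EF_n(\gamma_0)\big),\qquad\bar V_n=\mathbb V(U_n).$$
The residual $U_n$ is a sum of independent vectors. It does not depend on how $\hat B_n$ is obtained from $\hat\gamma_n$.

### 4.1 Asymptotic Distribution

**Theorem 4.1 (Conditional Asymptotic Normality).** *Under Assumptions 2.1–2.3,*
$$S_n(\theta_0,\hat B_n)=\mathcal E_n+U_n+o_p(1),\qquad V_n=\bar V_n+o_p(1).$$
*If the eigenvalues of $\bar V_n$ are bounded away from zero, then*
$$\sup_t\Big|\mathbb P\Big(V_n^{-1/2}\big(S_n(\theta_0,\hat B_n)-\mathcal E_n\big)\preceq t\;\Big|\;\mathcal G_n\Big)-\Phi(t)\Big|=o_p(1).$$

When $\hat B_n$ generates $\mathcal G_n$, as fitted values do, the last conclusion is a uniform version of HM's Assumption 4.3. Our main result transfers it to the estimator.

**Theorem 4.2 (Asymptotic Distribution).** *Let Assumptions 2.1–2.4 hold, and let the eigenvalues of $\bar V_n$ be bounded away from zero. There is a $\mathcal G_n$-measurable vector $\mathcal E_n^\dagger=\mathcal E_n+o_p(1+\|\mathcal E_n\|)$ such that*
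$$\Delta_n=A_0^{-1}(\mathcal E_n^\dagger+U_n)+o_p(1).$$
*Let $\psi_n=A_0^{-1}(\bar V_n^{1/2}\zeta+\mathcal E_n^\dagger)$, with $\zeta$ standard normal and independent of $\mathcal G_n$. Then*
$$\sup_t\big|\mathbb P(\Delta_n\preceq t\mid\mathcal G_n)-\mathbb P(\psi_n\preceq t\mid\mathcal G_n)\big|=o_p(1).\tag{3}$$
*If $\mathcal E_n=O_p(1)$, one may take $\mathcal E_n^\dagger=\mathcal E_n$.*

If $\mathcal E_n$ has a limit law and $\bar V_n\to V_0$, taking expectations in (3) gives HM's conclusion (1). The approximation also holds given any FS event whose probability stays away from zero, such as the outcome of a pretest. Even when the bias of $\Delta_n$ diverges, $\hat\theta_n$ has Gaussian root-$n$ fluctuations around a function of the FS.

The next result shows that the range of dimensions is the largest one available in this framework.

**Proposition 4.1 (Range of Dimensions).** *Let the FS be least squares with $d_i=Z_i\gamma_0+\xi_i$ and $p=m=1$.*

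*(i) For every design, $|\hat\gamma_n-\gamma_0|_Z=o_p(1)$ implies $k=o(n/\log n)$. On balanced designs, Assumption 2.2 therefore implies Assumption 2.1(iii).*

*(ii) If $k/n\to\alpha\in(0,1)$, then $V_n-\bar V_n\not\to0$ for some score that satisfies Assumption 2.3 and does not involve $\hat B_n$.*

We make no claim about the range $n/\log n\lesssim k\ll n$, where these fitted values are no longer uniformly consistent.

### 4.2 Approximating the Conditional Moments

HM simulate (1) by estimating the conditional variance and evaluating the conditional mean at draws of the FS. We now give both objects for dependent stages. For nonrandom $(B,\gamma)$, let
$$\bar{\mathcal E}_n(B,\gamma)=\mathbb ES_n(\theta_0,B)-\operatorname{Cov}\big(S_n(\theta_0,B)-U_n,\;F_n(\gamma)\big)\,\mathbb V(F_n(\gamma))^{-1}\,\mathbb EF_n(\gamma).$$
This function involves only first and second moments of single observations.

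**Theorem 4.3 (Conditional Mean).** *Under Assumptions 2.1–2.3,*
$$\mathcal E_n=\bar{\mathcal E}_n(\hat B_n,\hat\gamma_n)+O_p\big(r_nh_n\sqrt n\,(\log n)^C\big)+o_p(1).$$

On a balanced design with the least-squares rate $r_n=C\sqrt{h_n\log n}$, the error vanishes whenever $k\le n^{2/3-\epsilon}$. This restriction concerns only the explicit formula, not Theorems 4.1 and 4.2.

For the variance, regress $g_i(\hat\theta_n,\hat\beta_{n,i})$ on the FS scores $Z_i'\varphi_i(\xi_i,Z_i\hat\gamma_n)$. Let $\hat V_n$ be the average outer product of the residuals.

**Proposition 4.2 (Variance Estimator).** *Let Assumptions 2.1–2.3 hold. Suppose that $g_i(\vartheta_{0,i})$ and $\varphi_i(\xi_i,Z_i\gamma_0)$ are centered, and that $n^{-1}\sum_i\|g_i(\hat\theta_n,\hat\beta_{n,i})-g_i(\vartheta_{0,i})\|^2=o_p(1)$. Then $\hat V_n=\bar V_n+o_p(1)$.*

Simulation also needs a consistent estimate of the law of $\bar{\mathcal E}_n(\hat B_n,\hat\gamma_n)$. As in HM, that estimate is an input, and we do not construct it. After model selection, uniformly consistent estimates of such laws may not exist (Leeb and Pötscher, 2006).

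## 5 Conclusion

For first stages built from smooth estimating equations, conditional normality of the SS score follows from uniform consistency and small leverage. The representation of HM therefore extends to dependent errors, discontinuous FS rules, diverging bias and $o(n/\log n)$ parameters. Serially dependent data and discrete FS responses lie outside our assumptions. For those models, HM's high-level conditions must still be checked directly.

## A Appendix – Proofs

### A.1 Preliminaries

Throughout, $n$ is large, $h=h_n$ and $N=np$. The matrix $Z$ stacks the $Z_i$, and $\iota_j$ denotes a coordinate vector. For a block diagonal $Y$ with $m$-row blocks and any $k\times k$ matrix $Y_0$,
$$\|Z'Y\|_F\le\sqrt h\,\|Y\|_F,\qquad\sum_i\|Z_iY_0Z_i'\|_F^2\le h\|Y_0\|_F^2.\tag{A.1}$$

**Gaussian calculus.** For a vector field $v$ on $\mathbb R^N$, let $\delta v=x'v-\operatorname{tr}\nabla v$. Suppose $f$ and $v$ are locally Lipschitz and, with their derivatives, of polynomial growth. The product rule and Gaussian integration by parts give
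$$\delta(fv)=f\delta v-\nabla f'v,\qquad\mathbb E[f\delta v]=\mathbb E[\nabla f'v],\qquad\mathbb E(\delta v)^2\le\mathbb E\|v\|^2+\mathbb E\|\nabla v\|_F^2.\tag{A.2}$$

We say that $e(x)=\sum_ie_i(x_i)$ *has weights* $a=(a_i)$ if each $e_i$ is $C^1$ and $\|\nabla e_i\|\le a_iW$. Let $\mathsf O_s$ be the Ornstein–Uhlenbeck semigroup, and let $f_i=\int_0^\infty\mathsf O_s(e_i-\mathbb Ee_i)\,ds$. The *Stein field* of $e$ is $u=(\nabla f_i(x_i))_i$. Mehler's formula shows that $u$ is $C^1$ and
$$\delta u=e-\mathbb Ee,\qquad\|u_i\|+\|\nabla u_i\|\le Ca_iW(x_i).\tag{A.3}$$

**The local solution.** Let $D(x,\gamma)$ be block diagonal with blocks $\partial_x\varphi_i(x_i,Z_i\gamma)$. Define
$$\Gamma(x,\gamma)=Z'DD'Z,\qquad J(x,\gamma)=\sum_iZ_i'\,\partial_b\varphi_i(x_i,Z_i\gamma)\,Z_i .$$
Let $\Gamma_0,J_0$ be their expectations at $\gamma_0$. The Gaussian Poincaré inequality gives $\Gamma_0\succeq\Omega_n\succeq I/K$. Put
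$$\varrho(x)=\max\{\|\Gamma(x,\gamma_0)-\Gamma_0\|,\;\|J(x,\gamma_0)-J_0\|\}.$$
By (A.1), $\varrho$ is $C\sqrt h$-Lipschitz.

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $Y_i$ be independent centered $k\times k$ matrices with $\|Y_i\|\le b$, and let $\|\sum\mathbb EY_iY_i'\|$ and $\|\sum\mathbb EY_i'Y_i\|$ be at most $v$. Then $\mathbb P(\|\sum Y_i\|>s)\le2k\exp\{-s^2/(2v+2bs/3)\}$. Here $b,v\le Ch$, because $\sum Z_i'Z_i=I$. For fixed $\eta>0$, it follows that $\mathbb P(\varrho(\xi)>\eta)$ decays faster than every power of $n$.

Changing $\gamma_0$ to $\gamma$ changes $\Gamma$ and $J$ by at most $C|\gamma-\gamma_0|_Z$. Fix $\eta\le1/(3K)$ so small that $\Gamma,J$ are within $1/(2K)$ of $\Gamma_0,J_0$ whenever $\varrho(x)\le3\eta$ and $|\gamma-\gamma_0|_Z\le3\eta$. Integrating $J$ along segments shows that (2) then has at most one solution in this convex set of $\gamma$.

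Let $\mathcal O$ be the set of $x$ with $\varrho(x)<3\eta$ for which (2) has a solution $T(x)$ with $|T(x)-\gamma_0|_Z<3\eta$. On $\mathcal O$ we evaluate $D,\Gamma,J$ at $\gamma=T(x)$. By the implicit function theorem, $\mathcal O$ is open, $T$ is smooth, and $\nabla T=-J^{-1}Z'D$.

Let $\bar\varrho=\max(\varrho,|T-\gamma_0|_Z)$. For $j=1,2$, the set $\mathcal O_j=\{x\in\mathcal O:\bar\varrho\le j\eta\}$ is closed in $\mathbb R^N$, since the solutions lie in a compact set. By uniqueness,
$$\varrho(\xi)\le\eta\ \text{ and }\ |\hat\gamma_n-\gamma_0|_Z\le\eta\quad\Longrightarrow\quad\xi\in\mathcal O_1\ \text{ and }\ \hat\gamma_n=T(\xi).\tag{A.4}$$
Define $\chi=\min\{1,(2-\bar\varrho/\eta)_+\}$ on $\mathcal O$, and $\chi=0$ elsewhere. This function is $C\sqrt h$-Lipschitz, equals one on $\mathcal O_1$, and vanishes outside $\mathcal O_2$.

On $\mathcal O$, put
$$R=Z\Gamma^{-1}Z',\qquad\Pi=D'RD,\qquad M=I-\Pi,\qquad v_j=D'R\iota_j,\qquad\lambda=(\delta v_j)_{j\le nm}.$$
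The matrix $M$ is an orthogonal projection, and $(\nabla T)M=0$. Since $v_j=\sum_lZ_{jl}D'Z\Gamma^{-1}\iota_l$, the vector $\lambda$ lies in the range of $Z$.

**Lemma A.1 (Derivative Bounds).** *Let $\alpha(x)=(\alpha_i(x_i,Z_iT(x)))_i$, where $\alpha_i$ is a $C^1$ map into $\mathbb R^m$ with Jacobian $\dot\alpha_i$. On $\mathcal O$, the field $v=D'R\alpha$ satisfies*
$$\|v\|+\|\nabla v\|_F\le C\|Z'\alpha\|+C\Big(h\sum_i\|\dot\alpha_i\|^2\Big)^{1/2}.$$
*Moreover, $\|v_j\|+\|\nabla v_j\|_F\le C\sqrt h$ and $\|\nabla v_j\|\le Ch$.*

*Proof.* The map $\Lambda:z\mapsto(z_i,Z_i(\nabla T)z)_i$ has norm at most $C$. Since $dR=-R\,d(DD')\,R$, the chain rule gives
$$\nabla v=(Y_1+D'RY_2+D'RY_3)\Lambda .$$
The three matrices $Y_1,Y_2,Y_3$ are block diagonal. The $i$th blocks of $Y_1$ and $Y_2$ have norm at most $C\|(R\alpha)_i\|$, and that of $Y_3$ is $\dot\alpha_i$. Now use $\|R\alpha\|\le C\|Z'\alpha\|$ and (A.1). For $\alpha=\iota_j$ we have $Y_3=0$, $\|Z'\alpha\|\le\sqrt h$ and $\max_i\|(R\alpha)_i\|\le Ch$. ∎

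**Lemma A.2 (Tail Bound).** *For $0<\rho\le1$, we have $\mathbb P(\xi\in\mathcal O_1,\ \|\lambda\|_\infty>\rho)\le2nm\,e^{-c\rho^2/h}$.*

*Proof.* The field $v=\chi v_j$ is globally Lipschitz. It satisfies $\|v\|+\|\nabla v\|_F\le C\sqrt h$ and $\|\nabla v\|\le Ch$. For $|s|\le c/h$ we have $\|s\nabla v\|\le1/2$, so $x\mapsto x+sv(x)$ is a bi-Lipschitz bijection. A change of variables gives
$$1=\mathbb E\big[\det(I+s\nabla v)\exp(-s\xi'v-s^2\|v\|^2/2)\big].$$
For $\|Y\|\le1/2$, the logarithmic series gives $\log\det(I+Y)\ge\operatorname{tr}Y-\|Y\|_F^2$. Hence $\mathbb Ee^{-s\delta v}\le e^{Cs^2h}$. Apply Markov's inequality with $s=\pm c\rho/h$ and sum over $j$. Finally, $\delta v=\lambda_j$ almost everywhere on $\mathcal O_1$. ∎

**An identity.** Write $\Pi\iota_l=\sum_jD_{jl}v_j$ and apply the product rule in (A.2). For any $C^1$ field $u$,
$$\delta(\Pi u)=u'(D'\lambda-\tau)-\operatorname{tr}(\Pi\nabla u),\qquad\tau_l=\sum_j(\nabla D_{jl})'v_j .\tag{A.5}$$
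If $l$ is in block $i$, only indices $j$ in block $i$ contribute to $\tau_l$. For these $j$, the vector $(\Lambda v_j)_i$ consists of a column of $D_i'Z_i\Gamma^{-1}Z_i'$ and a column of $-Z_iJ^{-1}Z_i'$.

Thus the $i$th block of $\tau$ is linear in $Z_i\Gamma^{-1}Z_i'$ and $Z_iJ^{-1}Z_i'$. Its coefficients are bounded and, for fixed $T$, Lipschitz in $x_i$. In particular, $\|\tau\|_\infty\le Ch$.

### A.2 Proof of Theorem 4.1

We first construct a diffusion on the level sets of $T$ and prove two lemmas.

**Good points.** Take $\rho=C_0\sqrt{h\log n}\to0$, with $C_0\ge1$ so large that the bound in Lemma A.2 is at most $n^{-21}$. Define the compact set
$$G_0=\Big\{x\in\mathcal O_1:\ \|\lambda\|_\infty\le\rho,\ \ \max_i\|x_i\|\le\log n,\ \ \tfrac1n\sum_iW(x_i)^2\le1+\mathbb EW(\xi_1)^2\Big\}.$$
Gaussian tails and Rosenthal's inequality control the last two conditions. Therefore
$$\mathbb P\big(\xi\in\mathcal O\setminus G_0,\ |T-\gamma_0|_Z\le\eta\big)\le2n^{-21}.\tag{A.6}$$

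For $j=1,2$, let $G_j$ be the closed $jn^{-2}$-neighborhood of $G_0$. On $G_2$ we have $\|x\|\le n$ and $\chi>0$, so $G_2\subset\mathcal O_2$. The first two derivatives of $T,D,\Gamma,J$ in unit directions have norm at most $C$, and hence so do those of $v_j$. It follows that $\|\nabla\lambda_j\|\le Cn$ on $G_2$. Since $\rho\ge cn^{-1/2}$, we get $\|\lambda\|_\infty\le2\rho$ on $G_2$.

**The diffusion.** Choose a smooth $\kappa$ with values in $[0,1]$, equal to one on $G_1$ and zero outside $G_2$, with $\|\nabla\kappa\|\le Cn^2$. Let $X_s$ be the diffusion with coefficient $\sqrt2\,\kappa M$, generator $\mathcal Lf=-\delta(\kappa^2M\nabla f)$, and semigroup $\mathsf P_s$. Its coefficients are smooth and compactly supported, so it has a unique strong solution and $\mathsf P_s$ preserves $C_b^\infty$.

By (A.2), $\mathcal L$ is symmetric for the Gaussian law. Differentiating $s\mapsto\mathbb E[\mathsf P_sf_1\,\mathsf P_{s_0-s}f_2]$ shows that this law is reversible. Points outside $G_2$ do not move, and paths starting in $G_2$ stay there. Since $(\nabla T)M=0$, Itô's formula shows that $T$ is conserved.

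Let $\mu_t$ be the law of $\xi$ given $\xi\in\mathcal O$ and $T(\xi)=t$. By conservation of $T$, for almost every $t$ this law is reversible and carried by $\{T=t\}$. Call such a $t$ *regular* if
$$|t-\gamma_0|_Z\le\eta,\qquad\mu_t(G_0^c)\le n^{-20},\qquad\int e^{\max_i\|x_i\|}\,d\mu_t\le n^2 .$$
By (A.4), (A.6) and Markov's inequality, $\hat\gamma_n$ is regular with probability tending to one. For regular $t$, every fixed $L^j(\mu_t)$ norm of $\max_i\|x_i\|$ is $O(\log n)$.

**Lemma A.3 (Conditional Concentration).** *Let $t$ be regular.*

*(i) Every 1-Lipschitz $f:\mathbb R^N\to\mathbb R$ satisfies $\mathbb V_{\mu_t}(f)\le C$.*

*(ii) If $e$ has weights $a$, then $\mathbb V_{\mu_t}(e)\le C\min\{n\|a\|_\infty^2,\ (\log n)^{2K}\|a\|^2\}$.*

*Proof. Step 1: contraction.* By (A.5), the drift on $G_1$ is $b(x)=-x+D'\lambda-\tau$. Take any $x,y\in G_1$ with $T(x)=T(y)=t$, and let $\varphi(x)$ stack the vectors $\varphi_i(x_i,Z_it)$. Both $\varphi(x)$ and $\varphi(y)$ are orthogonal to the range of $Z$, which contains $\lambda(x)$. Taylor's formula in each block gives
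$$|(x-y)'D(x)'\lambda(x)|=\big|\{D(x)(x-y)-\varphi(x)+\varphi(y)\}'\lambda(x)\big|\le C\rho\|x-y\|^2 .$$
The same bound holds with $x$ and $y$ exchanged. The two points need not be close.

By (A.1), each of $\Gamma^{-1}$, $J^{-1}$ and $\Pi$ changes by at most $C\sqrt h\|x-y\|$ in Frobenius norm between $x$ and $y$. The description of $\tau$ after (A.5), together with (A.1), then gives $\|\tau(x)-\tau(y)\|\le Ch\|x-y\|$. Consequently,
$$2(x-y)'(b(x)-b(y))+2\|M(x)-M(y)\|_F^2\le(-2+C\rho+Ch)\|x-y\|^2\le-\|x-y\|^2.\tag{A.7}$$

*Step 2: exits are rare.* Start the diffusion from $\mu_t$, and let $f$ be smooth. Let $m_s=f(X_s)-f(X_0)-\int_0^s\mathcal Lf(X_r)\,dr$, and let $\hat m_s$ be the same martingale for the reversed path $(X_{1-s})$. Then
$$2\{f(X_s)-f(X_0)\}=m_s-(\hat m_1-\hat m_{1-s}).$$
Doob's inequality yields
$$\mathbb E\sup_{s\le1}|f(X_s)-f(X_0)|^2\le C\int\|\nabla f\|^2\,d\mu_t.\tag{A.8}$$
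Apply this to a smooth $f$ with values in $[0,1]$ that is zero on $G_0$, one outside $G_1$, and has $\|\nabla f\|\le Cn^2$. The probability of leaving $G_1$ by time one is then at most $Cn^{-16}$.

Let $H$ be the set of $x\in G_0\cap\{T=t\}$ from which this exit probability is at most $n^{-6}$. Markov's inequality gives $\mu_t(H^c)\le Cn^{-10}$.

*Step 3: the variance bound.* Run two copies $X,Y$ from $x,y\in H$ with the same Brownian motion. By (A.7), $e^s\|X_s-Y_s\|^2$ is a supermartingale until one copy leaves $G_1$. Both copies stay in the ball of radius $n$. Hence
$$\mathbb E\|X_1-Y_1\|\le e^{-1/2}\|x-y\|+4n^{-5}.$$
Let $f$ be 1-Lipschitz with $f(0)=0$, and define
$$f^*(x)=\inf_{y\in H}\{\mathsf P_1f(y)+e^{-1/2}\|x-y\|\}.$$
This function is $e^{-1/2}$-Lipschitz. It differs from $\mathsf P_1f$ by at most $4n^{-5}$ on $H$, and by at most $C(n+\|x\|)$ elsewhere. Hölder's inequality gives $\|f^*-\mathsf P_1f\|_{L^2(\mu_t)}\le1$. By (A.8) and mollification, $\|f-\mathsf P_1f\|_{L^2(\mu_t)}\le C$.

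Let $\sigma_*$ be the supremum of the $\mu_t$-standard deviations of 1-Lipschitz functions. It is finite because $\mu_t$ has second moments. We have shown that $\sigma_*\le C+1+e^{-1/2}\sigma_*$, which proves (i).

*Step 4: additive functions.* Let $L^2$ be the minimum in (ii). By the Cauchy–Schwarz inequality, $e$ is $CL$-Lipschitz on $G_0$. Extend its restriction to $\mathbb R^N$ with the same constant. The extension differs from $e$ only outside $G_0$, and there by at most $CL\sqrt n(\log n+\max_i\|x_i\|)^{K+1}$. This difference has $L^2(\mu_t)$ norm at most $L$. Now apply (i). ∎

**Lemma A.4 (Asymptotic Independence).** *Let $e$ be nonrandom, centered and uncorrelated with $F_n(\gamma_0)$, with variance $\sigma_n^2$. Suppose its weights satisfy $\|a\|=O(1)$ and $\|a\|_\infty\to0$. Then*
$$\mathbb E\big|\mathbb E[\exp(\mathrm ie(\xi))\mid\hat\gamma_n]-\exp(-\sigma_n^2/2)\big|\to0 .$$

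*Proof.* Let $u$ be the Stein field of $e$, and let $D_0=D(\xi,\gamma_0)$. By (A.2), $\mathbb E[Z'D_0u]=\operatorname{Cov}(F_n(\gamma_0),e)=0$. The summands of $Z'D_0u$ are independent, so $\mathbb E\|Z'D_0u\|^2=O(h)$. On $\mathcal O$,
$$\|Z'Du\|\le\|Z'D_0u\|+C|T-\gamma_0|_Z\|u\|.$$
The factor $\mathbb 1_{\mathcal O}|T-\gamma_0|_Z$ is bounded and $o_p(1)$, and $\mathbb E\|u\|^4=O(1)$. Lemma A.1 with $\alpha=Du$ shows that $\|\chi\Pi u\|$ and $\|\nabla(\chi\Pi u)\|_F$ vanish in $L^2$. By (A.2), so does $\delta(\chi\Pi u)$.

Also, $u'\nabla e$ has mean $\sigma_n^2$ and variance at most $C\sum a_i^4\to0$. Since $\mathbb P(\chi=1)\to1$, we obtain
$$\delta(\chi Mu)=\chi e-\nabla\chi'u-\delta(\chi\Pi u)=e+o_{L^1}(1),\qquad\chi\,\nabla e'Mu=\sigma_n^2+o_{L^1}(1).$$

For $f\in C_c^\infty(\mathbb R^k)$, the variable $\delta\big(f(T)\exp(\mathrm ise)\chi Mu\big)$ has mean zero. The derivative of $f$ drops out because $(\nabla T)M=0$. Thus
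$$\mathbb E\Big[\mathbb 1_{\mathcal O}f(T)\exp(\mathrm ise)\big\{\delta(\chi Mu)-\mathrm is\chi\,\nabla e'Mu\big\}\Big]=0 .$$
A finite complex measure that annihilates $C_c^\infty$ is zero, so this holds for every bounded measurable $f$.

Hence $\phi(s)=\mathbb E[\mathbb 1_{\mathcal O}f(T)\exp(\mathrm ise)]$ satisfies $\phi'(s)=-s\sigma_n^2\phi(s)+o(1)$, uniformly over $s\in[0,1]$ and $|f|\le1$. Integrating gives $\phi(1)=\exp(-\sigma_n^2/2)\phi(0)+o(1)$. Use (A.4) to replace $\mathbb 1_{\mathcal O}f(T)$ by $f(\hat\gamma_n)$, and take the supremum over $f$. ∎

We now prove Theorem 4.1. Steps 1 and 2 treat one fixed linear combination of the score at a time, so $g_i$ is scalar there.

*Step 1: the residual.* Let $\ell=\Omega_n^{-1}\operatorname{Cov}(F_n(\gamma_0),S_n^0)$. Since $\ell'\Omega_n\ell\le\mathbb V(S_n^0)$, we have $\|\ell\|\le C$. Lemma A.4 applies to every fixed multiple of $\mathbb E[U_n\mid\xi]$, which has weights $C(n^{-1/2}+\|Z_i\ell\|)$.

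Given $\xi$, the difference $U_n-\mathbb E[U_n\mid\xi]$ is a sum of independent centered terms. Their conditional third absolute moments sum to $O_p(n^{-1/2})$. The sum of their conditional variances is within $O_p(n^{-1/2})$ of its mean. Lyapunov's estimate, followed by Lemma A.4, gives for every $s$
$$\mathbb E\big|\mathbb E[\exp(\mathrm isU_n)\mid\mathcal G_n]-\exp(-s^2\bar V_n/2)\big|\to0.\tag{A.9}$$
Since $\mathbb EU_n^4\le C$, the second-order Taylor expansion of this conditional characteristic function has $L^1$ error at most $C|s|^3$. Take real and imaginary parts, let $n\to\infty$, and then let $s\to0$. This gives
$$\mathbb E[U_n\mid\mathcal G_n]=o_p(1),\qquad\mathbb E[U_n^2\mid\mathcal G_n]=\bar V_n+o_p(1).\tag{A.10}$$

*Step 2: inserting the first stage.* For later use, let $\theta_n$ be any $\mathcal G_n$-measurable consistent estimator. Enlarge $r_n$ if needed so that $\|\theta_n-\theta_0\|\le r_n$ with probability tending to one. Put $\vartheta_i=(\theta_n,\hat\beta_{n,i})$ and $t=\hat\gamma_n$. Define $e=\sum_ie_i$ by
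$$e_i(x)=n^{-1/2}\{\bar g_i(x,\vartheta_i)-\bar g_i(x,\vartheta_{0,i})\}-(Z_i\ell)'\{\varphi_i(x,Z_it)-\varphi_i(x,Z_i\gamma_0)\}.$$
With $c_n=\mathbb ES_n^0-\ell'\mathbb EF_n(\gamma_0)$, we have the identity
$$S_n(\theta_n,\hat B_n)=c_n+U_n+e(\xi)+N_n+\ell'F_n(t).\tag{A.11}$$
Here $N_n$ is $S_n(\theta_n,\hat B_n)-S_n^0$ minus its mean given $(\xi,\omega)$. The last term vanishes at $t=\hat\gamma_n$.

Let $\mathcal A_n\in\mathcal G_n$ be the event that $\hat\gamma_n$ is regular and all the bounds involving $r_n$ hold. Its probability tends to one. Conditional independence and Assumption 2.3 give $\mathbb E[\mathbb 1_{\mathcal A_n}N_n^2]\le Cr_n^2$.

Fix values of $(t,\omega)$ allowed by $\mathcal A_n$. The first part of $e$ has weights $Cr_n/\sqrt n$, and the second part is $Cr_n$-Lipschitz. Lemma A.3 gives $\mathbb V_{\mu_t}(e)\le Cr_n^2$. By (A.4) and conditioning on $(T,\omega)$,
$$\mathbb E\Big[\mathbb 1_{\mathcal A_n}\mathbb 1_{\{\varrho\le\eta\}}\Big(e(\xi)-\int e\,d\mu_{\hat\gamma_n}\Big)^2\Big]\le Cr_n^2 .$$
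The event $\{\varrho>\eta\}$ contributes $o(r_n^2)$. Indeed, the centered variable has $L^4$ norm at most $Cnr_n$ on $\mathcal A_n$, and the probability of this event decays faster than every power of $n$.

Therefore
$$S_n(\theta_n,\hat B_n)=\mathcal M_n(\theta_n)+U_n+\mathcal R_n,\qquad\mathbb E[\mathcal R_n^2\mid\mathcal G_n]=o_p(1),\tag{A.12}$$
where $\mathcal M_n(\theta_n)=c_n+\int e\,d\mu_{\hat\gamma_n}$ is $\mathcal G_n$-measurable. Taking $\theta_n=\theta_0$ and using (A.10) gives $\mathcal E_n=\mathcal M_n(\theta_0)+o_p(1)$ and $V_n=\bar V_n+o_p(1)$.

*Step 3: distribution functions.* Return to vector scores, and pass to a subsequence along which $\bar V_n\to V\succ0$. By (A.9), Fubini's theorem and Lévy's continuity theorem, the conditional law of $U_n$ converges weakly to $N(0,V)$ almost surely along a further subsequence. The same is true after adding any $o_p(1)$ term. Pólya's theorem makes the convergence of distribution functions uniform, also after a nonsingular linear map. Since
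$$V_n^{-1/2}(S_n(\theta_0,\hat B_n)-\mathcal E_n)=V^{-1/2}U_n+o_p(1),$$
the theorem follows. ∎

### A.3 Proof of Theorem 4.2

Let $\theta_n$ be $\mathcal G_n$-measurable and consistent. Expand the first-order condition around $\theta_n$. By (A.12) and Assumption 2.4,
$$\sqrt n(\hat\theta_n-\theta_n)=(A_0^{-1}+o_p(1))\big(\mathcal M_n(\theta_n)+U_n+o_p(1)\big).\tag{A.13}$$

Choose for $\theta_n$ the coordinatewise conditional median $\tilde\theta_n$ of $\hat\theta_n$ given $\mathcal G_n$. It is consistent, because $\mathbb P(|\tilde\theta_{n,j}-\theta_{0,j}|>\epsilon)\le2\mathbb P(|\hat\theta_{n,j}-\theta_{0,j}|>\epsilon)$. With $Y_n=A_0^{-1}\mathcal M_n(\tilde\theta_n)$, equation (A.13) reads
$$\sqrt n(\hat\theta_n-\tilde\theta_n)=Y_n+Y_n^*,\qquad\|Y_n^*\|_\infty=O_p(1)+o_p(1)\|Y_n\|_\infty .$$

Select a coordinate of $Y_n$ with largest absolute value. With conditional probability at least $1/2$, that coordinate of $\hat\theta_n-\tilde\theta_n$ is zero or has the opposite sign. Hence
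$$\mathbb P(\|Y_n\|_\infty>L)\le2\,\mathbb P(\|Y_n^*\|_\infty\ge\|Y_n\|_\infty>L).$$
The right side vanishes as $n\to\infty$ and then $L\to\infty$. Thus $Y_n=O_p(1)$.

Set $\mathcal E_n^\dagger=\sqrt nA_0(\tilde\theta_n-\theta_0)+\mathcal M_n(\tilde\theta_n)$. Then (A.13) gives $\Delta_n=A_0^{-1}(\mathcal E_n^\dagger+U_n)+o_p(1)$. Comparison with (A.13) at $\theta_n=\theta_0$ gives $\mathcal E_n^\dagger=\mathcal E_n+o_p(1+\|\mathcal E_n\|)$.

A $\mathcal G_n$-measurable shift does not change the supremum in (3), so (3) follows from Step 3 above. If $\mathcal E_n=O_p(1)$, then $\mathcal E_n^\dagger-\mathcal E_n=o_p(1)$, and the same argument applies with $\mathcal E_n$. ∎

### A.4 Proof of Proposition 4.1

(i) Here $\hat\gamma_n-\gamma_0\sim N(0,I_k)$. The squared distances from the rows $Z_i$ to a subspace of dimension $j$ sum to $k-j$. We can therefore choose $\lceil k/2\rceil$ rows in succession, each at squared distance at least $k/(2n)$ from the span of its predecessors.

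Each corresponding fitted error has variance at least $k/(2n)$ given the preceding ones. For a scalar standard normal $\zeta$, it follows that
$$\mathbb P(|\hat\gamma_n-\gamma_0|_Z\le\epsilon)\le\mathbb P\big(|\zeta|\le\epsilon\sqrt{2n/k}\big)^{k/2}.$$
Suppose $k\ge c_1n/\log n$ along a subsequence, and take $\epsilon=\sqrt{c_1}/2$. The right side is then eventually at most $(1-n^{-1/2})^{k/2}\to0$, which contradicts consistency.

(ii) Take $\gamma_0=0$, $q=-(d^2-\theta)^2/2$ and $\theta_0=1$. The score $n^{-1/2}\sum_i(\xi_i^2-1)$ is uncorrelated with $F_n(0)$, so $\bar V_n=2$. The variable $\|\xi\|^2-\|\hat\gamma_n\|^2$ is chi-squared with $n-k$ degrees of freedom and independent of $\hat\gamma_n$. Hence $V_n=2(1-k/n)$. ∎

### A.5 Proof of Theorem 4.3

Fix a regular $t$. In this proof $D=D(x,t)$, and $\lesssim$ hides factors $C(\log n)^C$. By the Poincaré inequality, $\|\mathbb V(F_n(t)-F_n(\gamma_0))\|\le C\eta^2$. Taking $\eta$ small at the outset ensures that $\mathbb V(F_n(t))\succeq I/(2K)$.

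Define the linear functional
$$\mathcal P_t(Y)=\mathbb EY-\operatorname{Cov}(Y,F_n(t))\,\mathbb V(F_n(t))^{-1}\,\mathbb EF_n(t).$$
We claim that every $e$ with weights $a$ satisfies
$$\Big|\int e\,d\mu_t-\mathcal P_t(e)\Big|\lesssim h\sqrt n\,\|a\|.\tag{A.14}$$

Both $\int\cdot\,d\mu_t$ and $\mathcal P_t$ annihilate $F_n(t)$. The regression coefficient of $e$ on $F_n(t)$ has norm at most $C\|a\|$. Subtracting that regression increases $\|a\|$ by at most a constant factor, so we may assume that $e$ is uncorrelated with $F_n(t)$. Then $\mathcal P_t(e)=\mathbb Ee$, and the Stein field $u$ of $e$ satisfies $Z'\mathbb E[Du]=0$.

The field $u$ is the gradient of $f=\sum_if_i$, and stationarity gives $\int\mathcal Lf\,d\mu_t=0$. On $G_0$ we have $-\mathcal Lf=e-\mathbb Ee-\delta(\Pi u)$. Outside $G_0$ we have $|\mathcal Lf|\lesssim n^2\|a\|_1$, and $\mu_t(G_0^c)\le n^{-20}$. The blocks of $\tau$ and the diagonal blocks of $\Pi$ are $O(h)$, and $\nabla u$ is block diagonal. Thus (A.5) gives
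$$\Big|\int e\,d\mu_t-\mathbb Ee-\int_{G_0}\lambda'Du\,d\mu_t\Big|\lesssim h\|a\|_1 .\tag{A.15}$$

Inequality (A.15) does not use the absence of correlation. Apply it to each coordinate of $D_iu_i$, which is a function of $x_i$ alone with weight $Ca_i$. Since $\|\lambda\|_\infty\lesssim\sqrt h$ on $G_0$, we obtain
$$\Big\|\int Du\,d\mu_t-\mathbb E[Du]\Big\|\lesssim\sqrt h\,\|a\|.$$
Lemma A.3(ii), applied to each coordinate of $Z'Du$, gives
$$\sum_{l\le k}\mathbb V_{\mu_t}\big((Z'Du)_l\big)\lesssim\sum_{l,i}\|Z_i\iota_l\|^2a_i^2\le mh\|a\|^2 .$$
These two bounds and $Z'\mathbb E[Du]=0$ imply $\|Z'Du\|_{L^2(\mu_t)}\lesssim\sqrt h\|a\|$.

Because $\lambda$ lies in the range of $Z$, we have $|\lambda'Du|\le\|\lambda\|\,\|Z'Du\|$. On $G_0$, $\|\lambda\|\lesssim\sqrt{nh}$. Substituting in (A.15) and using $\|a\|_1\le\sqrt n\|a\|$ proves (A.14).

Finally, identity (A.11) also holds for nonrandom $(B,t)$ with $\theta_n=\theta_0$. Since $\mathcal P_t(N_n)=0$ and $\mathcal P_t(F_n(t))=0$, it gives $\bar{\mathcal E}_n(B,t)=c_n+\mathcal P_t(e)$. For values allowed by $\mathcal A_n$, this $e$ has weights with $\|a\|\le Cr_n$. The theorem follows from (A.14) and $\mathcal E_n=c_n+\int e\,d\mu_{\hat\gamma_n}+o_p(1)$. ∎

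### A.6 Proof of Proposition 4.2

Let $\mathbf g$ have rows $n^{-1/2}g_i(\vartheta_{0,i})'$, and let $\mathbf F$ have rows $\varphi_i'Z_i$, with $\varphi_i$ evaluated at $\gamma_0$. Hats denote the estimated versions. Then
$$\hat V_n=\hat{\mathbf g}'\hat{\mathbf g}-\hat{\mathbf g}'\hat{\mathbf F}(\hat{\mathbf F}'\hat{\mathbf F})^{-1}\hat{\mathbf F}'\hat{\mathbf g}.$$
We have $\|\hat{\mathbf g}-\mathbf g\|=o_p(1)$ by assumption, and $\|\hat{\mathbf F}-\mathbf F\|\le Cr_n$ with probability tending to one. Independence and the fourth-moment bounds give
$$\mathbf g'\mathbf g=\mathbb V(S_n^0)+o_p(1),\qquad\mathbb E\|\mathbf g'\mathbf F-\operatorname{Cov}(S_n^0,F_n(\gamma_0))\|_F^2\le Ch .$$

It remains to show that $\|\mathbf F'\mathbf F-\Omega_n\|=o_p(1)$. We use Theorem 6.2 of Tropp (2012). Let $Y_i$ be independent centered symmetric $k\times k$ matrices with $\mathbb EY_i^j\preceq\frac{j!}{2}b^{j-2}\Sigma_i$ for all $j\ge2$. Then the largest eigenvalue of $\sum Y_i$ exceeds $s$ with probability at most $k\exp\{-s^2/(2\|\sum\Sigma_i\|+2bs)\}$.

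Each $\varphi_i$ is a centered Lipschitz function of a Gaussian vector, so it is sub-Gaussian. The matrices $Y_i=\pm Z_i'(\varphi_i\varphi_i'-\mathbb E\varphi_i\varphi_i')Z_i$ therefore satisfy the condition with $b=Ch$ and $\Sigma_i=ChZ_i'Z_i$. Assumption 2.1(iii) completes the proof. ∎
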